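# Necessary and sufficient conditions for strong uniform consistency of recursive density estimators with directly Riemann integrable kernels

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $R^p$ with a common density $f$, assumed throughout to be uniformly continuous. Let $K$ be a bounded, integrable Borel function with $\int K=1$. We study the estimators

$$f_0=K,\qquad f_n(x)=(1-a_n)f_{n-1}(x)+a_nh_n^{-p}K\big((x-X_n)/h_n\big),\tag{1.1}$$

where the nonrandom step sizes and bandwidths are subject only to

$$0<a_n\le1,\quad a_n\to0,\quad \sum a_n=\infty,\quad h_n>0,\quad h_n\to0.\tag{1.2}$$

Put

$$v_n=h_n^p,\qquad b_n=a_n/v_n,\qquad \beta_{mn}=\prod_{m<j\le n}(1-a_j),\qquad \|g\|=\sup_x|g(x)|.$$

We call $f_n$ weakly (strongly) uniformly consistent if $\|f_n-f\|\to0$ in probability (with probability one, w.p.1).

The case $a_n=1/n$ is due to Wolverton and Wagner [13] and Yamato [14], and Davies [3] proved its strong uniform consistency. Deheuvels [4] gave necessary and sufficient conditions for estimators whose weights are determined by the bandwidths. For general step sizes, Isogai [6, Theorem 4.1] proved strong uniform consistency and $E\|f_n-f\|^2\to0$ for a class of kernels with integrable Fourier transform. He assumed

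$$\sum b_n^2<\infty\tag{1.3}$$

and, with $A_n=\sum_{m=1}^na_m^2\beta_{mn}^2$,

$$h_n\ge h_{n+1},\qquad h_n/h_{n+1}\to1,\qquad \sum A_nh_n^{1-2p}\,|h_{n+1}^{-1}-h_n^{-1}|<\infty.\tag{1.4}$$

Mokkadem, Pelletier and Slaoui [8] studied (1.1) for regularly varying sequences. In that setting Slaoui [11] obtained uniform large and moderate deviation principles, assuming among other things a Hölder kernel, a smooth density and $b_n\log(1/h_n)\to0$. For the nonrecursive estimator the exact condition is $nh_n^p/\log n\to\infty$ (Bertrand-Retali [2]). We know of no exact condition for the whole class (1.1), (1.2).

This paper gives one. When $K$ is directly Riemann integrable, $f_n$ is weakly uniformly consistent if and only if Condition (A) of Section 2 holds. It is strongly uniformly consistent if and only if (A) and a series condition (B) both hold. The two conditions involve only the numbers $a_n$ and $v_n$, and no monotonicity or regularity of these is assumed. Necessity holds for each single $f$ and needs no extra assumption on $K$.

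For directly Riemann integrable kernels it follows that (1.4) can be deleted from Isogai's theorem, and that (1.3) can be weakened to

$$b_n\to0,\qquad \sum b_n^*/n<\infty,\tag{1.5}$$

where the star denotes nonincreasing rearrangement. No weaker condition on $\{b_n\}$ alone suffices; in particular $b_n\log n\to0$ does not. We also determine the bandwidth sequences for which some choice of step sizes gives uniform consistency.

Condition (B) is modelled on Nagaev's criterion [9] for the strong law of large numbers. We estimate a supremum by coupling the sample with a random point. This idea goes back to Fernique, and Liu [7] and Zadik [15] developed information-theoretic and Bayesian forms of it for Gaussian processes. The coupling in Lemma 3.2 resembles posterior matching [10].

Section 2 contains the conditions and some lemmas. Section 3 treats weak uniform consistency. Section 4 contains the main theorem and its consequences, and ends with a separate statement for Isogai's class of kernels.

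## 2. Preliminaries and auxiliary results

Let $|\cdot|$ be the maximum norm on $R^p$, and let $F=\|f\|$, which is finite. The letters $C,C_1,C_2$ denote positive constants. The probability space is complete, so suprema of jointly Borel functions are measurable. Direct Riemann integrability of $K$ means

$$\omega(r)=\int\sup_{|s|,|t|<r}|K(y+s)-K(y+t)|\,dy\longrightarrow0\quad\text{as }r\downarrow0.\tag{K}$$

This is assumed only where stated.

**REMARK 2.1.** By dominated convergence, (K) holds if $K$ is continuous almost everywhere and $|K|$ has an integrable, radially nonincreasing majorant. This includes the four kernels of [6, Example 4.2], as well as signed and discontinuous kernels.

Put $K_r^*(y)=\sup_{|t|<r}|K(y+t)|$. Under (K), $K^*_{r_0}$ is integrable for some $r_0>0$. Covering a cube of radius $r$ by cubes of radius $r_0$ gives

$$\tfrac12\,\omega(r)\le\int K_r^*\le C(1+r)^p\qquad(r>0).\tag{2.1}$$

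Let $n_0=0$, and let $n_k$ be the least $n$ with $\sum_{n_{k-1}<m\le n}a_m\ge1$. The blocks $I_k=\{n_{k-1}+1,\dots,n_k\}$ satisfy $1\le\sum_{I_k}a_m\le2$.

**DEFINITION 2.1.** For a nonnegative vector $\pi=(\pi_m)_{m\in I_k}$ and $0\le w\le1$ put

$$H_w(\pi)=\sum_{m\in I_k}\pi_m\log^+\frac{v_m+\pi_m}{\max(v_m,w)}.$$

For $\kappa\ge1$, call $\pi\in[0,1]^{I_k}$ *$\kappa$-admissible* if $H_w(\pi)\le\kappa+\log(1/w)$ for all $0<w\le1$. Put

$$\Gamma_k(\kappa)=\sup\Big\{\sum_{m\in I_k}b_m\pi_m:\ \pi\text{ is }\kappa\text{-admissible}\Big\},\qquad\Gamma_k=\Gamma_k(1).$$

Further let $\pi_m(\lambda)=\min\{1,\,v_m(e^{\lambda b_m}-1)\}$. For $\varepsilon>0$ let $\lambda_k(\varepsilon)$ be the root $\lambda>0$ of

$$\sum_{m\in I_k}b_m\pi_m(\lambda)=\varepsilon.$$

Since $\sum_{I_k}b_m\ge1/\max_{I_k}v_m\to\infty$, the root exists and is unique for large $k$. Statements about $\lambda_k(\varepsilon)$ refer to these $k$. Our two conditions are

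$$\lim_{k\to\infty}\Gamma_k=0,\tag{A}$$

$$\sum_k\exp\{-\varepsilon\lambda_k(\varepsilon)\}<\infty\quad\text{for every }\varepsilon>0.\tag{B}$$

As motivation, $\pi_m$ may be read as the extra probability that the $m$th kernel covers a point chosen after seeing the sample. Locating that point within a volume $w$ supplies only $\log(1/w)$ units of information, and $H_w(\pi)$ is the amount used.

**LEMMA 2.1.**

(i) *If $M\ge1$, $\pi\in[0,M]^{I_k}$ and $H_w(\pi)\le M(\kappa+\log(1/w))$ for $0<w\le1$, then $\sum b_m\pi_m\le M\Gamma_k(\kappa)$. In particular $\Gamma_k(\kappa)\le\kappa\Gamma_k$.*

(ii) *$\max_{I_k}b_m\le\Gamma_k$.*

(iii) *Every $\pi\in[0,1]^{I_k}$ satisfies $\sum b_m\pi_m\le\varepsilon+H_0(\pi)/\lambda_k(\varepsilon)$.*

(iv) *$\Gamma_k(\kappa)\le5\Gamma_k+\varepsilon+3\kappa/\lambda_k(\varepsilon)$.*

PROOF. Part (i) follows from $H_w(\pi/M)\le H_w(\pi)/M$. Part (ii) holds because each coordinate unit vector has $H_w\le\log2+\log(1/w)$.

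Let $\lambda=\lambda_k(\varepsilon)$. If $\pi_m(\lambda)<\pi_m\le1$, then $\log(1+\pi_m/v_m)\ge\lambda b_m$. So in every case

$$b_m\pi_m\le b_m\pi_m(\lambda)+\lambda^{-1}\pi_m\log(1+\pi_m/v_m),$$

and summation gives (iii).

For (iv), let $\pi$ be $\kappa$-admissible and put $z=e^{-2\kappa}$, so that $H_z(\pi)\le3\kappa$. By (iii), the indices with $v_m\ge z$ contribute at most $\varepsilon+3\kappa/\lambda$ to $\sum b_m\pi_m$. The indices with $v_m<z$ and $v_m+\pi_m>e^{-\kappa}$ satisfy $\kappa\sum\pi_m\le H_z(\pi)$, so by (ii) they contribute at most $3\Gamma_k$. The restriction of $\pi$ to the remaining indices has $H_w=0$ for $w\ge e^{-\kappa}$, and $H_w\le2\log(1/w)$ otherwise. By (i) it contributes at most $2\Gamma_k$. ∎

Put

$$\xi_m(y)=K\Big(\frac{y-X_m}{h_m}\Big)-\int K\Big(\frac{y-x}{h_m}\Big)f(x)\,dx,\qquad S_k=\sum_{m\in I_k}b_m\xi_m.$$

We use three standard facts on sums of independent centred processes; see [12, Appendix A.1] for the last two.

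- Deleting summands does not increase the expected norm (Jensen).
- In a triangular array whose summands are bounded in norm by constants tending to zero with the row, convergence in probability of the norms of the row sums to zero implies convergence of all their moments (Hoffmann-Jørgensen).
- Partial sums $T_1,\dots,T_N$ satisfy $P(\max_j\|T_j\|>2\varepsilon)\le2P(\|T_N\|>\varepsilon)$, provided $P(\|T_N-T_j\|>\varepsilon)\le\frac12$ for all $j$ (Ottaviani).

**LEMMA 2.2.**

(i) *If $f_n$ is weakly uniformly consistent, then $b_n\to0$, $E\|S_k\|\to0$, and $E\|f_n-f\|^r\to0$ for all $r>0$.*

(ii) *If $f_n(x_0)\to f(x_0)$ w.p.1, then $\sum_kP(|S_k(x_0)|>\varepsilon)<\infty$ for all $\varepsilon>0$.*

(iii) *Let $b_n\to0$. If $\|S_k\|\to0$ in probability, then $f_n$ is weakly uniformly consistent. If $\sum_kP(\|S_k\|>\varepsilon)<\infty$ for all $\varepsilon>0$, then it is strongly uniformly consistent.*

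PROOF. By uniform continuity, $\int K(y)f(x-h_my)\,dy\to f(x)$ uniformly in $x$. Hence $\|Ef_n-f\|\to0$ by the Toeplitz lemma, and we may work with

$$Z_n=f_n-Ef_n=\sum_{m=1}^n\beta_{mn}b_m\xi_m.$$

Summing the recursion for $Z_n$ over a block gives

$$S_k=Z_{n_k}-Z_{n_{k-1}}+\sum_{m\in I_k}a_mZ_{m-1}.\tag{2.2}$$

(i) We have

$$b_n\|K\|=\|f_n-(1-a_n)f_{n-1}\|\le\|f_n-f\|+\|f_{n-1}-f\|+a_nF.$$

Thus $b_n\to0$, and so $\max_{m\le n}\beta_{mn}b_m\to0$. Therefore all moments of $\|Z_n\|$ tend to zero, and (2.2) gives $E\|S_k\|\to0$.

(ii) By (2.2) the independent variables $S_k(x_0)$ tend to zero w.p.1, and the Borel–Cantelli lemma applies.

(iii) Let $U_k$ be the largest norm of a partial sum of $S_k$. The weight $\beta_{mn}\in[0,1]$ is nondecreasing in $m$, and $\beta_{n_{k-1},n_k}\le e^{-1}$. Summation by parts and iteration therefore give

$$\max_{n\in I_k}\|Z_n\|\le2e\sum_{j\le k}e^{j-k}U_j.$$

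Under either hypothesis $E\|S_k\|^2\to0$. Then $EU_k\to0$ by Doob's inequality, which proves the first assertion. Under the second hypothesis, Ottaviani's inequality applies for large $k$ and gives $U_k\to0$ w.p.1. ∎

The next lemma provides the perturbations of $f$ used to prove necessity.

**LEMMA 2.3.** *Let $f(x_0)>0$. There are a cube $V$ centred at $x_0$, with uniform distribution $\mu$, constants $L\ge1$ and $c>0$, and Borel functions $d_m(y,x)\ge-1$ such that for all large $m$, all $y\in V$ and all $x$,*

$$|d_m|\le L/v_m,\qquad\int d_m(y,x)f(x)\,dx=0,\qquad\int|d_m(y,x)|f(x)\,dx\le2,$$

$$\int\{1+d_m(y,x)\}\,\mu(dy)\le L,\qquad\int K\Big(\frac{y-x}{h_m}\Big)d_m(y,x)f(x)\,dx\ge c.$$

PROOF. Choose $V$ so that $f\ge c_0>0$ on the concentric cube of twice the size. Choose $c>0$ and a bounded Borel set $D$ of positive measure with $K\ge2c$ on $D$. The function

$$q_m(y,x)=\frac{1_D((y-x)/h_m)}{v_m\operatorname{vol}D}$$

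is a probability density in each variable. For large $m$ and $y\in V$, it vanishes unless $f(x)\ge c_0$. Take $d_m(y,x)=q_m(y,x)/f(x)-1$, with $0/0=0$, and

$$L=\max\{1,\ (c_0\operatorname{vol}D)^{-1},\ (c_0\operatorname{vol}V)^{-1}\}.$$

The first four properties are immediate. The last integral is at least $2c-Fv_m\int|K|$. ∎

## 3. Weak uniform consistency

We first bound $\|S_k\|$ from above and from below in terms of $\Gamma_k$.

**LEMMA 3.1.** *Assume (K), and put $\rho_k=F\sum_{I_k}a_m\omega(h_m)$, so that $\rho_k\to0$. There is a constant $C$ such that for all $k$ and all $\kappa\ge1$,*

$$P\big(\|S_k\|>C\,\Gamma_k(\kappa)+\rho_k\big)\le2e^{-\kappa}.$$

PROOF. The argument does not use $\int K=1$. We may therefore assume $|K|\le1$, bound $\sup_yS_k(y)$, and apply the result also to $-K$.

Suppose that $\Omega_0=\{\sup_yS_k(y)>\tau\}$ has probability at least $e^{-\kappa}$. By the measurable selection theorem there is a random point $Y$ with $S_k(Y)>\tau$ almost surely on $\Omega_0$. Put

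$$\pi_m=\big(E[\xi_m(Y)\mid\Omega_0]-Fv_m\omega(h_m)\big)^+\in[0,2].$$

Then $\tau<\sum b_m\pi_m+\rho_k$. By Lemma 2.1(i) it suffices to prove

$$H_w(\pi)\le C(\kappa+\log(1/w))\qquad(0<w\le1).\tag{3.1}$$

Since $H_w$ is nonincreasing in $w$, we need only consider $w\le w_0$, for a constant $w_0$ chosen below.

Partition $R^p$ into half-open cubes $Q$ of side $\delta=w^{4/p}$. Choose $y_Q\in Q$ and put

$$G_{mQ}(x)=\sup_{|t|<\delta}K\Big(\frac{y_Q+t-x}{h_m}\Big),\qquad\zeta_{mQ}=G_{mQ}(X_m)-EG_{mQ}(X_m).$$

For each $y\in Q$ we have $|G_{mQ}(x)|\le K^*_{2\delta/h_m}((y-x)/h_m)$ and

$$\zeta_{mQ}\ge\xi_m(y)-Fv_m\omega(\delta/h_m).\tag{3.2}$$

Integrate the first of these inequalities in $x$, or in $y$, and use (2.1). For some $C_1\ge1$ we get

$$\max\Big\{\int|G_{mQ}|,\ \ w^4\sum_Q|G_{mQ}(x)|,\ \ v_m\omega(\delta/h_m)\Big\}\le C_1\max(v_m,w^4).\tag{3.3}$$

Take $w_0=\min\{1/2,\,1/(4FC_1)\}$. Let $J=\{m\in I_k:\pi_m>0,\ v_m+\pi_m>w\}$ and

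$$\ell_m=\log\frac{v_m+\pi_m}{\max(v_m,w)},\qquad H=H_w(\pi)=\sum_{m\in J}\pi_m\ell_m.$$

Writing $Q(Y)$ for the cube containing $Y$, we claim that

$$E[\zeta_{m,Q(Y)}\mid\Omega_0]\ge\pi_m/2\qquad(m\in J).\tag{3.4}$$

If $v_m\ge w^2$, then $\delta/h_m\le h_m$, and (3.2) gives the claim. If $v_m<w^2$, then $\pi_m>w/2$, whereas the last term of (3.2) is at most $FC_1w^2\le w/4$. The claim follows again.

Put $\gamma=1/(8C_1(1+F))$, $\Delta=\gamma H/8$ and $W_Q=\gamma\sum_J\ell_m\zeta_{mQ}$. With $\phi(t)=e^t-1-t$, independence gives

$$Ee^{W_Q}\le e^{\Lambda_Q},\qquad\text{where }\ \Lambda_Q=\sum_{m\in J}E\,\phi\big(\gamma\ell_mG_{mQ}(X_m)\big).$$

For $|g|\le1$, the power series of $\phi$ and the bound $\phi(\ell)\le\ell(e^\ell-1)$ show that

$$\phi(\gamma\ell_mg)\le\gamma^2|g|\,\phi(\ell_m)\le\frac{\gamma^2|g|\,\ell_m\pi_m}{\max(v_m,w)}.$$

Hence (3.3) yields $\Lambda_Q\le\Delta$ and $\sum_Q\Lambda_Q\le w^{-4}\Delta$. Now $e^t\le2+2\phi(t)$, and $E\phi(W_Q)=Ee^{W_Q}-1\le\Lambda_Qe^\Delta$. Therefore

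$$E\exp\big(\sup_QW_Q\big)\le2+2w^{-4}\Delta e^\Delta\le2w^{-4}e^{2\Delta}.$$

By (3.4) and Jensen's inequality,

$$\frac{\gamma H}2\le E\big[\sup_QW_Q\mid\Omega_0\big]\le\kappa+\log2+4\log\frac1w+\frac{\gamma H}4.$$

This proves (3.1). ∎

**LEMMA 3.2.** *There is a constant $C$ such that $\Gamma_k\le C\big(E\|S_k\|+\max_{I_k}b_m\big)$ for all large $k$.*

PROOF. We use the notation of Lemma 2.3. Put $t=1/(600L)$, and fix $s_0\in(0,e^{-4}]$ with $s_0^{1/2}FL\int|K|\le c/4$. Take $k$ so large that Lemma 2.3 applies on $I_k$ and $v_m\le s_0/e$ there.

Let $\pi$ be 1-admissible, and put $s_m=v_m+\pi_m$. The indices with $s_m>s_0$ satisfy

$$\sum\pi_m\le H_{s_0/e}(\pi)\le2+\log(1/s_0),$$

so they contribute at most $C\max_{I_k}b_m$ to $\sum b_m\pi_m$. Relabel the other indices as $1,\dots,N$, in such a way that $s_1\ge\dots\ge s_N$. We shall couple $X_1,\dots,X_N$, without changing their joint law, with a point $Y$ at which each $\xi_m$ has mean at least $ct\pi_m/4$.

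*Construction.* Starting from $M_0=1$, define functions $M_m(y)=M_m(y;x_1,\dots,x_m)$, $y\in V$, by

$$\chi_m(y)=1\{M_{m-1}(y)\le s_m^{-1/2}\},\qquad\bar d_m(x)=\int\chi_m(y)\,d_m(y,x)\,M_{m-1}(y)\,\mu(dy),$$

$$g_m=t\pi_m\{\chi_m(y)\,d_m(y,x_m)-\bar d_m(x_m)\},\qquad M_m=M_{m-1}(1+g_m).$$

Suppose that $M_{m-1}>0$ and $\int M_{m-1}\,d\mu=1$. Lemma 2.3 gives $|\bar d_m|\le Ls_m^{-1/2}\le L/v_m$. Since $\pi_m\le s_m^{1/2}\le1$, it then gives

$$g_m\ge-2Lt\ge-\tfrac12,\qquad|g_m|\le\frac{\pi_m}{v_m},\qquad\int g_mf(x_m)\,dx_m=0,\qquad\int|g_m|f(x_m)\,dx_m\le4t\pi_m.\tag{3.5}$$

Also $\int g_mM_{m-1}\,d\mu=0$. By induction, $M_m>0$ and $\int M_m\,d\mu=1$ for every $m$.

Under $\tilde P$ let $(Y,X_1,\dots,X_N)$ have the law $M_N\,\mu(dy)\prod f(x_m)\,dx_m$. Since $\int M_N\,d\mu=1$, the $X_m$ are still independent with density $f$. Given $Y,X_1,\dots,X_{m-1}$, the density of $X_m$ is $(1+g_m)f$. Consequently

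$$\tilde E\,\xi_m(Y)\ge t\pi_m\Big\{c\,\tilde P(\chi_m(Y)=1)-Ls_m^{-1/2}Fv_m\int|K|\Big\}\ge ct\pi_m\Big\{\tilde P(\chi_m(Y)=1)-\frac14\Big\}.\tag{3.6}$$

*The probability that $\chi_m(Y)=0$.* Fix $m$, and put $u=\log(1/s_m)\ge4$ and $\theta=2/u\le1/2$. For $g\ge-1/2$,

$$1+(1-\theta)g-(1+g)^{1-\theta}=(1-\theta)\int_0^g\{1-(1+s)^{-\theta}\}\,ds\le3|g|\min\{1,\ \theta\log(1+|g|)\}.$$

For $g\ge0$ this follows from $1-e^{-z}\le\min(1,z)$. For $g<0$ it follows from $(1+g)^{-\theta}-1\le2\theta|g|\le3\theta\log(1+|g|)$. By (3.5) we obtain

$$\int(1+g_l)^{1-\theta}f(x_l)\,dx_l\ge1-\eta_l,\qquad\eta_l=12t\pi_l\min\{1,\ \theta\log(s_l/v_l)\}.$$

Jensen's inequality gives $\tilde EM_l^{-\alpha}\le1$ for $0\le\alpha\le1$. Hence $\tilde EM_l^{-\theta}\ge\tilde EM_{l-1}^{-\theta}-\eta_l$.

Take $w=s_m^2$. For $l<m$ we have $\log(s_l/w)\ge u$, and therefore

$$\min\{1,\ \theta\log(s_l/v_l)\}\le\theta\log\frac{s_l}{\max(v_l,w)}.$$

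Admissibility now gives $\sum_{l<m}\eta_l\le12t\theta(1+2u)\le54t$. Since $2\theta\le1$,

$$\tilde E\big(1-M_{m-1}^{-\theta}\big)^2\le2-2\tilde EM_{m-1}^{-\theta}\le108t.$$

If $\chi_m(Y)=0$, then $M_{m-1}^{-\theta}<e^{-1}$. Thus

$$\tilde P(\chi_m(Y)=0)\le108t\,(1-e^{-1})^{-2}\le\tfrac12.$$

Returning to (3.6), we conclude that

$$E\|S_k\|\ge E\Big\|\sum_{m=1}^Nb_m\xi_m\Big\|\ge\sum_{m=1}^Nb_m\tilde E\,\xi_m(Y)\ge\frac{ct}4\sum_{m=1}^Nb_m\pi_m.$$

Taking the supremum over $\pi$ proves the lemma. ∎

**THEOREM 3.1.** *Let $f$ be uniformly continuous and let (1.2) hold. If $f_n$ is weakly uniformly consistent, then (A) holds. Conversely, (K) and (A) imply $E\|f_n-f\|^r\to0$ for every $r>0$.*

PROOF. The first assertion follows from Lemmas 2.2(i) and 3.2. Under (A), Lemma 2.1 gives $b_n\to0$, and $\Gamma_k(\kappa)\to0$ for each fixed $\kappa$. By Lemma 3.1, $\|S_k\|\to0$ in probability. Now apply parts (iii) and (i) of Lemma 2.2. ∎

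## 4. Strong uniform consistency

The following is our main result.

**THEOREM 4.1.** *Let $f$ be uniformly continuous, and let (1.2) and (K) hold. The following are equivalent.*

(a) *$\|f_n-f\|\to0$ w.p.1.*

(b) *$\|f_n-f\|\to0$ in probability, and $f_n(x_0)\to f(x_0)$ w.p.1 at some point with $f(x_0)>0$.*

(c) *Conditions (A) and (B) hold.*

*In that case $E\|f_n-f\|^r\to0$ for every $r>0$. The implications (a) ⇒ (b) ⇒ (c) hold without (K).*

PROOF. Clearly (a) implies (b).

Assume (b). Theorem 3.1 gives (A), and hence $b_n\to0$. Fix $\varepsilon>0$, let $k$ be large, and put $\lambda=\lambda_k(\varepsilon)$ and $\pi_m=\pi_m(\lambda)$. Then $\sum b_m\pi_m=\varepsilon$. Since $\log(1+\pi_m/v_m)\le\lambda b_m$, also $H_0(\pi)\le\varepsilon\lambda$.

In the notation of Lemma 2.3, let $t=1/(8L)$ and $g_m=t\pi_md_m(x_0,\cdot)$. Then

$$g_m\ge-\tfrac12,\qquad|g_m|\le\pi_m/v_m,\qquad\int|g_m|f\le\pi_m/4.$$

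Under $\tilde P$ let the $X_m$, $m\in I_k$, be independent with densities $(1+g_m)f$. For $g\ge-1/2$,

$$(1+g)\log(1+g)-g\le g\log(1+g)\le2|g|\log(1+|g|).$$

So the relative entropy of $\tilde P$ with respect to $P$ is at most $H_0(\pi)/2\le\varepsilon\lambda/2$.

Under $\tilde P$ the mean of $S_k(x_0)$ is at least $ct\varepsilon$. Its variance is at most

$$C\sum_{I_k}b_m^2(v_m+\pi_m)\le C(2+\varepsilon)\max_{I_k}b_m\longrightarrow0.$$

Hence $\Omega_k=\{S_k(x_0)>ct\varepsilon/2\}$ has $\tilde P(\Omega_k)\ge1/2$ for large $k$. Relative entropy does not increase on passing to the partition $\{\Omega_k,\Omega_k^c\}$, so

$$\tilde P(\Omega_k)\log\frac1{P(\Omega_k)}\le\frac{\varepsilon\lambda}2+\log2.$$

Thus $P(\Omega_k)\ge\frac14\exp\{-\varepsilon\lambda_k(\varepsilon)\}$, and Lemma 2.2(ii) gives (B).

Assume (c), and fix $\varepsilon>0$. By (B), $\kappa=\varepsilon\lambda_k(\varepsilon)$ is at least 1 for large $k$. Lemmas 3.1 and 2.1(iv) yield

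$$P\big(\|S_k\|>C(5\Gamma_k+4\varepsilon)+\rho_k\big)\le2\exp\{-\varepsilon\lambda_k(\varepsilon)\}.$$

Here $C$ does not depend on $\varepsilon$, the right side is summable, and $\Gamma_k$, $\rho_k$ and $b_n$ tend to zero. Lemma 2.2(iii) gives (a). The moments converge by Theorem 3.1. ∎

We next evaluate the criterion in three situations.

**COROLLARY 4.1.** *Condition (1.5) implies (A) and (B). In particular, under (K), $f_n$ is strongly uniformly consistent whenever $\sum b_n^q<\infty$ for some $q>0$.*

PROOF. Let $r$ be a bijection of the positive integers with $b_m=b^*_{r(m)}$. The numbers $N_k=\min_{I_k}r(m)$ are distinct and tend to infinity.

Let $\pi$ be 1-admissible and $0<\eta<1$. The indices with $\pi_m\le\eta v_m$ or $\pi_m\le r(m)^{-2}$ contribute at most $2\eta+2b^*_{N_k}$ to $\sum b_m\pi_m$. Let $J$ consist of the other indices in $I_k$. Admissibility at $w=1/(2N^2)$ gives

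$$\sum_{m\in J,\ r(m)\le N}\pi_m\le\frac{1+\log(2N^2)}{\log(1+\eta)}\le C_\eta\sum_{j\le N}\frac1j.$$

Multiply by $b_N^*-b^*_{N+1}$ and sum over $N\ge N_k$. This gives

$$\sum_{m\in J}b_m\pi_m\le C_\eta\sum_{j\ge1}\frac{b^*_{\max(j,N_k)}}j,$$

which tends to zero by dominated convergence. As $\eta$ is arbitrary, (A) follows.

The equation defining $\lambda=\lambda_k(\varepsilon)$ implies $\varepsilon\le2(\exp(\lambda b^*_{N_k})-1)$. Hence $\lambda\ge\log(1+\varepsilon/2)/b^*_{N_k}$. Summing $b_j^*/j$ over $\sqrt N\le j\le N$ shows that $b_N^*\log N\to0$. So the $k$th term of (B) is eventually at most $N_k^{-2}$, and (B) holds.

Finally, $\sum b_n^q<\infty$ implies $b_n^*=O(n^{-1/q})$, and hence (1.5). ∎

**COROLLARY 4.2.** *Let bandwidths $h_n\to0$ be given. If*

$$\sum_{j\le n}v_j^*=O(\log n),\tag{4.1}$$

*then no step sizes satisfying (1.2) make $f_n$ weakly uniformly consistent. If (4.1) fails and (K) holds, then some such step sizes make $f_n$ strongly uniformly consistent.*

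PROOF. Assume (4.1). Let $N$ be the number of indices with $v_m>w/2$. If $N\ge1$, then $Nw/2\le C(1+\log N)\le2C\sqrt N$, so $N\le(4C/w)^2$. The vector $\pi_m=v_m$ therefore satisfies

$$H_w(\pi)\le\sum_{j\le N}v_j^*\le C_1(1+\log(1/w)),$$

with $C_1\ge1$. By Lemma 2.1(i), $C_1\Gamma_k\ge\sum_{I_k}a_m\ge1$ for large $k$. So (A) fails.

If (4.1) fails, choose $N_1<N_2<\cdots$ with $\sum_{j\le N_i}v_j^*\ge2^i(1+\log N_i)$, and put

$$z_j=\sum_{i:\,N_i\ge j}\frac{2^{-i}}{1+\log N_i}.$$

Then $0<z_j\le1$, $z_j\downarrow0$, $\sum z_j/j\le1$ and $\sum z_jv_j^*=\infty$. Let $r$ be a bijection with $v_m=v^*_{r(m)}$. The step sizes $a_m=z_{r(m)}v_m/v_1^*$ satisfy (1.2) and (1.5). ∎

**REMARK 4.1.** Condition (1.5) cannot be improved. Suppose $0<b_n\le1$, $b_n\to0$ and $\sum b_n^*/n=\infty$. With $b_m=b^*_{r(m)}$, the choices $v_m=1/r(m)$ and $a_m=b_m/r(m)$ satisfy (1.2) and (4.1). So even weak uniform consistency fails.

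The borderline (4.1) has a counterpart in Dvoretzky's covering problem. There, random arcs of lengths $\alpha/n$ cover different points at different rates; see Fan [5] and Barral and Fan [1].

**COROLLARY 4.3.** *Assume (K), and suppose that $\alpha/(n\log n)\le a_n\le n^{-\alpha}$ for some $\alpha>0$ and all large $n$. Then weak and strong uniform consistency are both equivalent to*

$$R_k(\lambda)=\sum_{m\in I_k}a_m\big(m^{\lambda b_m}-1\big)\longrightarrow0\quad\text{for every }\lambda>0.\tag{4.2}$$

PROOF. Put $T=\log n_k\ge\log k$. The lower bound on $a_n$ and $\sum_{I_k}a_m\le2$ give $T/C\le\log m\le T$ on $I_k$ for large $k$.

Assume (4.2). Since $a_m\ge m^{-2}$ eventually, $\limsup b_m\le2/\lambda$ for every $\lambda$. So $b_m\to0$, and $v_m\ge a_m\ge e^{-2T}$ on $I_k$ for large $k$. Every 1-admissible $\pi$ then has $H_0(\pi)\le1+2T$. Moreover

$$\sum_{I_k}b_m\pi_m(\lambda T)\le R_k(C\lambda)\to0\quad\text{for every }\lambda>0,$$

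so $\lambda_k(\varepsilon)/T\to\infty$. This gives (B), and also (A) by Lemma 2.1(iii).

Conversely assume (A), so that $b_m\to0$, and fix $\lambda$. Indices with $v_m\ge m^{-\alpha/2}$ have $b_m\le m^{-\alpha/2}$ and contribute $o(1)$ to $R_k(\lambda)$. Put $\pi_m=0$ for these, and $\pi_m=v_m(m^{\lambda b_m}-1)$ for the others. It remains to show that $R=\sum b_m\pi_m\to0$.

For large $k$, the indices with $\pi_m>0$ have $v_m+\pi_m\le m^{-\alpha/4}$. Hence $H_w(\pi)=0$ unless $\log(1/w)\ge\alpha T/(4C)$. Since always $H_w(\pi)\le\lambda TR$, we get

$$H_w(\pi)\le C_2R\log(1/w),\qquad C_2=4C\lambda/\alpha.$$

Lemma 2.1(i) gives $R\le\max(1,C_2R)\,\Gamma_k$. As soon as $C_2\Gamma_k<1$, this forces $R\le\Gamma_k$. ∎

**EXAMPLE 4.1.** Assume (K). The formulas below are meant for large $n$.

(i) For $a_n=a/n$ with $a>0$, Corollary 4.3 gives strong uniform consistency whenever $nh_n^p/\log n\to\infty$. For $a_n=1/(n\log n)$, the condition $nh_n^p\to\infty$ is already enough.

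(ii) Let $a_n=1/(n\log n\log\log n)$ and $h_n^p=1/n$. Both sequences are monotone and regularly varying, and both $b_n\log n$ and $b_n\log(1/h_n)$ tend to zero. Yet weak uniform consistency fails, by Corollary 4.2.

(iii) Let $a_n=1/\log n$ and $h_n^p=(\log n)^{-1/2}$. On $I_k$ we have $b_m=v_m\sim(\log k)^{-1/2}$, so $\lambda_k(\varepsilon)\sim\log(1+\varepsilon)\sqrt{\log k}$ and (B) fails. A 1-admissible vector has $H_0=O(\log\log k)$, so (A) holds by Lemma 2.1(iii). This estimator is weakly but not strongly uniformly consistent.

The usual argument, as in [6, Theorem 4.2], carries the result over to the mode.

**THEOREM 4.2.** *Under the assumptions of Theorem 4.1, let (A) and (B) hold, and let $f$ have a unique mode $\theta$. If $f_n(\theta_n)\ge\sup_xf_n(x)-1/n$, then $\theta_n\to\theta$ w.p.1.*

PROOF. We have $0\le f(\theta)-f(\theta_n)\le2\|f_n-f\|+1/n\to0$ w.p.1. A uniformly continuous density vanishes at infinity. Hence $\{\theta_n\}$ is bounded, and its only limit point is $\theta$. ∎

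The kernel hypotheses of [6] concern the Fourier transform $\hat K$, and we do not claim that they imply (K). For such kernels (A) and (B) remain necessary. Their sufficiency is not asserted, but the Fourier method of [3] and [6], applied to blocks, gives the following statement, which contains [6, Theorem 4.1].

**PROPOSITION 4.1.** *Let $K$ be continuous, and let $|\hat K|$ be integrable and nonincreasing on each ray from the origin. Assume (1.2), (1.3) and*

$$\sigma_k^2=\big(\min_{I_k}v_m\big)^{-2}\sum_{I_k}a_m^2\longrightarrow0.\tag{4.3}$$

*Then $\|f_n-f\|\to0$ w.p.1 and in every moment. Condition (4.3) follows from (1.2)–(1.4).*

PROOF. By Fourier inversion and monotonicity on rays,

$$E\|S_k\|\le(2\pi)^{-p}\int\Big(\sum_{I_k}a_m^2|\hat K(h_mu)|^2\Big)^{1/2}du\le C\sigma_k.$$

The Efron–Stein inequality gives $\operatorname{Var}\|S_k\|\le2\|K\|^2\sum_{I_k}b_m^2$, which is summable in $k$. Chebyshev's inequality and Lemma 2.2 prove the first assertion.

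For the second, $y_n=A_n/v_n^2$ satisfies

$$y_{n+1}\le(1-a_{n+1})y_n+A_n|v_{n+1}^{-2}-v_n^{-2}|+b_{n+1}^2.$$

The last two terms are summable by (1.4) and (1.3), so $y_n\to0$. For large $k$ we have $\beta_{m,n_k}\ge e^{-4}$ on $I_k$. Since $h_n$ is nonincreasing, $\sigma_k^2\le e^8y_{n_k}\to0$. ∎
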